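# ASYMPTOTICALLY SHARP CONVERGENCE FACTORS FOR INTERACTIVE SAMPLING IN CONVEX MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

An interactive sampling procedure presents $p$ criterion vectors per iteration and learns which one the decision-maker prefers. For convex programs with $k$ objectives and an unknown concave increasing utility function, let $r$ be the best worst-case factor by which the utility loss can be reduced per iteration in the long run. We prove that $r\ge p^{-1/\lfloor k^2/4\rfloor}$ for all $k,p\ge2$, even for linear programs and randomized procedures. A Tchebycheff procedure that tilts its sampling bands through the recent selections gives $r\le p^{-1/\lfloor (k+1)^2/4\rfloor+o(1)}$ as $p\to\infty$ with $k$ fixed. Hence the large-sample exponent is $-(4+O(1/k))/k^2$, and the factor $p^{-1/k}$ in the calibration rule of Steuer and Choo is unattainable for $k\ge5$. The vectors presented are attainable and weakly nondominated. They are nondominated under a convexity condition on the nondominated set.

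*Key words:* Multiple Objective Programming, Interactive Procedures, Convergence Factors, Tchebycheff Programs, Information Complexity.

## 1. Introduction

This paper studies how fast an interactive procedure can solve the multiple objective program

$$\max\{f_1(x)=z_1\},\ \dots,\ \max\{f_k(x)=z_k\}\qquad\text{s.t. }x\in S,\tag{1.1}$$

where $k\ge2$, the set $S$ is nonempty, compact and convex, and the $f_i$ are continuous and concave.

Write $Z\subset R^k$ for the set of feasible criterion vectors and $N\subset Z$ for the nondominated ones. The decision-maker has an unknown *utility function* $U$ that is continuous, concave and strictly increasing in each coordinate on a box containing $Z$. The *loss* of $z$ is

$$\ell(z)=\frac{\max_ZU-U(z)}{\max_ZU-\min_ZU},$$

with $\ell=0$ if $U$ is constant on $Z$.

A *$(p,t)$-procedure* runs for $t$ iterations. In each it presents at most $p$ vectors, and the decision-maker selects one of greatest utility. It then returns a final vector in $Z$. The procedure knows (1.1), may randomize, and has unlimited computing time.

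Let $\varepsilon_k(p,t)$ be the infimum of those $\varepsilon$ for which every program (1.1) has a $(p,t)$-procedure that, for every $U$, ends with loss at most $\varepsilon$ with probability at least $1/2$. The *optimal convergence factor* is

$$r_k(p)=\limsup_{t\to\infty}\varepsilon_k(p,t)^{1/t}.$$

The weighted Tchebycheff procedure of Steuer and Choo [12] is of this kind. It contracts an interval about each weight by a factor $r$ per iteration. Reasoning that each of $p$ samples represents a fraction $1/p$ of a hypercube, they proposed the guide

$$r\ge p^{-1/k}\tag{1.2}$$

for choosing $p$, $t$ and $r$. This leaves open what rate the selections can actually sustain, in their procedure or any other. Our main result (Theorem 6.1) is

$$p^{-1/\lfloor k^2/4\rfloor}\ \le\ r_k(p)\ \le\ p^{-1/\lfloor (k+1)^2/4\rfloor+o(1)}.\tag{1.3}$$

The left inequality holds for every $p\ge2$. The right one holds as $p\to\infty$ with $k$ fixed. With large samples, reducing the loss by a factor $p$ therefore takes $k^2/4+O(k)$ iterations rather than $k$.

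The reason is that the good criterion vectors may lie along a thin ridge. If the ridge has codimension $m$ in $N$, then $m(k-m)$ numbers describe its position, and a procedure can be forced to learn them all. Conversely, the decision-maker's recent selections reveal such a ridge almost as fast as possible.

Convergence of interactive procedures that ask tradeoff questions was studied by Geoffrion, Dyer and Feinberg [3] and by Zionts and Wallenius [16]. The closest quantitative results concern single objective optimization in dimension $d=k-1$. Counting the possible answers, as in Teytaud and Gelly [13] and Fournier and Teytaud [2], gives $r\ge p^{-1/d}$. Saha, Feldman, Koren and Mansour [11] show that best-of-$p$ selections give a speed-up logarithmic in $p$ for smooth functions. Protasov [10] minimizes any convex function with $O(d^2\log d\,\log(1/\varepsilon))$ function values. Kerger [5] and Zhang et al. [15] prove nearly quadratic lower bounds for function values, but these do not grow as $\varepsilon\to0$. Basu, Kerger and Molinaro [1] prove quadratic bounds that do grow with the accuracy, for feasibility problems under two particular one-bit oracles. These results suggest the order $k^2$. None of them gives the rate for large samples or its leading constant.

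The utility function in our lower bound is modeled on the hard function of Marsden, Sharan, Sidford and Valiant [7], which builds on Nemirovski [8]. The idea of forcing a method to produce many independent vectors near a hidden subspace is from [7]. Our procedure uses the reference points of Wierzbicki [14], which were combined with Tchebycheff sampling in [6]. Adapting a sampling region to past selections is familiar from evolution strategies [4], and level sets are compared by homothety in the analysis of pure adaptive search [9]. The interpolation rule of Section 4 and the determinant argument of Section 5 appear to be new.

Section 2 describes the vectors to be presented. Section 3 proves the lower bound. The procedure is specified in Section 4 and analyzed in Section 5. Section 6 derives the convergence factors, and Section 7 contains concluding remarks.

## 2. Tchebycheff vertices and the loss function

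Let $e$ be the vector of ones, and let $\pi$ be the orthogonal projection onto $\{y\in R^k\mid e^Ty=0\}$. Let $D$ be the closed convex hull of $\pi(N)$. For $y\in D$, let $\alpha(y)$ be the minimal value of

$$\min\{\alpha\}\qquad\text{s.t. }\alpha\ge y_i-f_i(x),\ \ 1\le i\le k,\qquad x\in S.\tag{2.1}$$

This is the equally weighted Tchebycheff program with reference point $y$. The vertex of its optimal isoquant is

$$z(y)=y-\alpha(y)e.$$

Some member of $Z$ is at least $z(y)$ in every coordinate, and none is greater in every coordinate. In this sense $z(y)$ is *attainable* and *weakly nondominated*. Maximizing $\sum_if_i(x)$ over the minimal solutions of (2.1), as in the lexicographic program of [12], yields a member of $N$ that is at least $z(y)$.

**Lemma 2.2.** *The function $F(y)=\ell(z(y))$ is continuous and convex on $D$, satisfies $0\le F\le1$, and has minimum $0$. If $\bar z\in N$, then $z(\pi\bar z)=\bar z$.*

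**Proof.** The function $\alpha(y)=\min_{x\in S}\max_i(y_i-f_i(x))$ is finite and convex on $R^k$. Hence every coordinate of $z(y)$ is continuous and concave.

Each $y\in D$ equals $\pi\bar z$ for some $\bar z$ in the convex hull of $Z$. By concavity of the $f_i$, some member of $Z$ is at least $\bar z$. Therefore $\bar z\le z(y)\le z'$ for some $z'\in Z$. So $z(y)$ lies in the domain of $U$ and $0\le F(y)\le1$. The function $F$ is continuous and convex because $U$ is continuous, concave and increasing.

If $\bar z\in N$, the inequalities $\bar z\le z(y)\le z'$ must be equalities. Applying this to an optimal criterion vector gives $\min F=0$. ∎

Thus every $z(y)$, $y\in D$, belongs to $N$ whenever $\pi(N)$ is closed and convex. This holds when $N$ is a face of a polytope. It also holds when $Z=\{z\ge0\mid c(z)\le1\}$ with $c$ continuous, convex and strictly increasing, since then $\pi(N)=\pi(Z)$.

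We also need an elementary fact about convex bodies, that is, compact convex sets with interior points.

**Lemma 2.3.** *Let $L\subset R^d$ be a convex body, $\varphi$ a nonconstant affine function, $s=\max_L|\varphi|$ and $M>1$. Then*

$$\operatorname{vol}\{y\in L\mid |\varphi(y)|<s/M\}\le(2d/M)\operatorname{vol}L.$$

**Proof.** We may assume that $\varphi(\bar y)=s$ for some $\bar y\in L$. The homothety with center $\bar y$ and ratio $\mu=(M-1)/(M+1)$ maps $P=L\cap\{\varphi\ge-s/M\}$ into $Q=L\cap\{\varphi\ge s/M\}$. Hence $\operatorname{vol}(P\setminus Q)\le(1-\mu^d)\operatorname{vol}P\le(2d/M)\operatorname{vol}L$. ∎

## 3. A lower bound for all sampling procedures

Consider the multiple objective linear program

$$S=[-1,1]^{k-1},\qquad f_i(x)=x_i\ \ (i<k),\qquad f_k(x)=-\sum_{i<k}x_i.\tag{3.1}$$

Here $N=Z$. In this section a procedure may present any vectors of $R^k$, feasible or not. Ties are resolved in favor of the vector listed first, and $|\cdot|$ denotes the Euclidean norm.

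Fix $p\ge2$, $t\ge1$ and integers $m,n\ge1$ with $m+n=k$. Put

$$\theta=\frac1{256n^3},\qquad \rho=\frac{\theta^n}{16n}\,(tp+1)^{-1/m}\,p^{-t/(mn)}.\tag{3.2}$$

With $z\in R^k$ associate

$$u=(1,z_1,\dots,z_{n-1})\in R^n,\qquad v=(z_n,\dots,z_{k-1})\in R^m.$$

The coordinates of $u$ are numbered from $0$ to $n-1$.

Let $A$ be an $m\times n$ matrix with entries uniform on $[-\frac1{2n},\frac1{2n}]$. For $1\le j\le n-1$, let $b_j\in R^n$ be the unit vector of coordinate $j$ plus a vector $\xi_j$ with entries uniform on $[-\frac1{4n},\frac1{4n}]$. All entries are independent. Note that $|b_j|\le2$.

Set $G_0=0$ and $G_j(u)=\max_{1\le i\le j}\theta^i|b_i^Tu|$. For $0\le j\le n-1$ define

$$\Psi_j(z)=\max\{\|v-Au\|_\infty,\ \rho\,G_j(u)\},\qquad U_j(z)=2e^Tz-\Psi_j(z).\tag{3.3}$$

We omit the subscript when $j=n-1$. The function $U$ is the minimum of $2(k-1)$ affine functions whose coefficients are all at least $1$. It is therefore a utility function.

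On $Z$ we have $U=-\Psi$ and $0\le\Psi\le2$. By the contraction principle, the equations $u_j=-\xi_j^Tu$, $1\le j\le n-1$, have a solution $u^*$ with $u^*_0=1$ and all other $|u_j^*|\le1/4$. Since $\|Au^*\|_\infty\le1/2$, the function $\Psi$ vanishes at a feasible vector. Hence $\ell\ge\Psi/2$ on $Z$.

Fix a deterministic $(p,t)$-procedure. A run produces a list of at most $tp+1$ vectors: those presented, in order, followed by the final vector. Call $z$ a *ridge vector* if

$$\|v-Au\|_\infty\le\rho|u|.$$

Since $G(u)\le2\theta|u|$, all the $U_j$ agree at every vector that is not a ridge vector.

Scan the list in order. Call a ridge vector a *pivot* if its part $u$ is at distance greater than $\theta^n|u|$ from the linear span of the $u$-parts of the earlier pivots. The first ridge vector is always a pivot.

The next two lemmas show that a run is unlikely to contain $n$ pivots, and that a run with fewer pivots is unlikely to succeed.

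**Lemma 3.4.** *The probability that the run against $U$ has $n$ pivots is at most $1/8$.*

**Proof.** There are at most $p^t$ sequences of selections, and each determines a list. So at most $p^t(tp+1)^n$ fixed $n$-tuples of vectors can occur as the pivots.

In a tuple of pivots, the normalized vectors $u/|u|$ have a determinant of absolute value at least $(\theta^n)^n$. For a fixed tuple with this property to consist of ridge vectors, each row of $A$ must lie in a fixed parallelepiped of volume at most $(2\rho/\theta^n)^n$. The $m$ rows are independent and have density at most $n^n$. By (3.2), the probability in question is at most

$$p^t(tp+1)^n\,(2n\rho/\theta^n)^{mn}=8^{-mn}.\qquad∎$$

**Lemma 3.5.** *With probability at least $7/8$, the run against $U$ either has $n$ pivots or ends at a vector $z$ with $\Psi(z)\ge2\theta^n\rho$.*

**Proof.** For $1\le j\le n-1$, run the procedure against $U_{j-1}$. If this run has at least $j$ pivots, let $V_j$ be the span of the $u$-parts of the first $j$. As $\dim V_j=j$, we can choose a unit vector $\nu_j\in V_j$ orthogonal to $b_1,\dots,b_{j-1}$.

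This choice depends only on $A,b_1,\dots,b_{j-1}$. Some coordinate of $\nu_j$ has absolute value at least $n^{-1/2}$, so the conditional density of $b_j^T\nu_j$ is at most $2n^{3/2}$. Hence, with probability at least $1-n\cdot16\theta\cdot2n^{3/2}\ge7/8$,

$$|b_j^T\nu_j|\ge8\theta\quad\text{whenever }V_j\text{ is defined.}$$

Assume this from now on. We claim that if the run against $U$ has at least $j$ pivots, where $1\le j\le n-1$, then the $u$-parts of the first $j$ span $V_j$ and

$$G_j(u)\ge4\theta^{j+1}|u|\qquad(u\in V_j).\tag{3.6}$$

First note a consequence of (3.6). The function $G_j$ has Lipschitz constant $2\theta$. So if $u$ is within $\theta^n|u|$ of $V_j$, then

$$G_j(u)\ge\big(4\theta^{j+1}(1-\theta^n)-2\theta^{n+1}\big)|u|\ge2\theta^{j+1}|u|.$$

The terms of $G(u)$ with index above $j$ are at most $2\theta^{j+1}|u|$. For such $u$, therefore,

$$G(u)=G_j(u)\ge2\theta^n|u|.\tag{3.7}$$

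We prove the claim by induction on $j$, with $V_0=\{0\}$. In the run against $U$, consider a vector listed before the $j$th pivot. Either it is not a ridge vector, or $j\ge2$ and its part $u$ is within $\theta^n|u|$ of $V_{j-1}$. In both cases $U=U_{j-1}$ at that vector, in the second case by (3.7). Thus the runs against $U$ and $U_{j-1}$ have the same list up to and including the $j$th pivot. This proves the assertion about $V_j$.

We have $G_{j-1}(\nu_j)=0$, while $G_{j-1}$ is positive on $V_{j-1}\setminus\{0\}$. So every $u\in V_j$ can be written as $u=u'+s\nu_j$ with $u'\in V_{j-1}$. Put $Y=G_j(u)/\theta^j$. From $G_j(u)\ge G_{j-1}(u')\ge4\theta^j|u'|$ we get $|u'|\le Y/4$. Also

$$8\theta|s|\le|b_j^Tu|+2|u'|\le\tfrac32Y.$$

Hence $|u|\le Y/4+3Y/(16\theta)\le Y/(4\theta)$, which is (3.6).

Finally, suppose that the run has exactly $j<n$ pivots, and let $z$ be its final vector. Recall that $|u|\ge1$. If $z$ is not a ridge vector, then $\Psi(z)>\rho$. Otherwise $j\ge1$ and (3.7) applies, giving $\Psi(z)\ge2\theta^n\rho$. ∎

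**Theorem 3.8.** *For every $(p,t)$-procedure for (3.1), randomized or not, there is a utility function $U$ of the form (3.3) for which, with probability at least $3/4$, the final vector $z$ satisfies $\Psi(z)\ge2\theta^n\rho$ and hence $\ell(z)\ge\theta^n\rho$.*

**Proof.** Fix the random choices of the procedure. By Lemmas 3.4 and 3.5, the inequality holds with probability at least $3/4$ over $A$ and the $b_j$. Averaging over the choices of the procedure, we can then fix suitable $A$ and $b_j$. ∎

**Corollary 3.9.** *For all $k,p\ge2$ and $t\ge1$,*

$$\varepsilon_k(p,t)\ge(4k)^{-4k}\,(tp+1)^{-2/k}\,p^{-t/\lfloor k^2/4\rfloor}.$$

**Proof.** Take $n=\lfloor k/2\rfloor$ and $m=\lceil k/2\rceil$. Then $mn=\lfloor k^2/4\rfloor$, $1/m\le2/k$, and $16n\theta^{-2n}\le8k(32k^3)^k\le(4k)^{4k}$. ∎

## 4. Interactive procedure

Return to the general program (1.1), and let $d=\dim D\le k-1$. If $d=0$, then $N$ is a single vector, so assume $d\ge1$. Volumes are taken in the affine hull of $D$. To *present* a point $y\in D$ means to solve (2.1) and show $z(y)$. The decision-maker then selects a presented point with the least value of $F$.

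A *start* consists of a $d$-simplex $\Sigma$ and a convex body $R_1$ such that

$$\{y\in D\mid F(y)\le g_0\}\subset R_1\subset D,\qquad\text{where }\Sigma\subset D\text{ and }g_0=\max_\Sigma F.$$

Its *ratio* is $\Gamma=\operatorname{vol}R_1/\operatorname{vol}\Sigma$.

The *standard start* takes $R_1=D$ and a simplex $\Sigma\subset D$ of maximal volume. It requires no knowledge of $U$. By maximality, the barycentric coordinates of points of $D$ lie in $[-1,1]$, so its ratio is at most $2^dd!$.

Let $p$ be the sample size, $t$ the number of sampling iterations, and $\eta\in(0,1)$ the permitted probability of failure. Put

$$a=\ln(2t/\eta),\qquad M=4d^2at/\eta,\qquad C=2a\,d!\,(4M)^d.\tag{4.1}$$

Given a start, the procedure runs as follows.

*Step 1.* Choose affine coordinates $y_1,\dots,y_d$ in which the vertices of $\Sigma$ are the origin and the unit vectors $e_1,\dots,e_d$. Set $y^0=0$ and $y^{-i}=e_i$ for $1\le i\le d$. Set $h=1$.

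*Step 2.* For $j=1,\dots,d$, find the function

$$\varphi_{hj}(y)=y_j-(\text{an affine function of }y_1,\dots,y_{j-1})$$

that vanishes at the $j$ most recent points $y^{h-1},\dots,y^{h-j}$.

*Step 3.* Draw $p$ points independently and uniformly from $R_h$, and present them. Let $y^h$ be the one selected.

*Step 4.* Set

$$R_{h+1}=\{y\in R_h\mid |\varphi_{hj}(y)|\le M|\varphi_{hj}(y^h)|,\ 1\le j\le d\}.$$

*Step 5.* If $h<t$, increase $h$ by one and return to Step 2.

*Step 6.* Present $y^1,\dots,y^t$. For the point $y$ selected, return a member of $N$ that is at least $z(y)$.

Step 4 replaces the interval contraction of [12]. Coordinate $j$ is predicted from the earlier coordinates by interpolation through the last $j$ selections. The width of its band is set by the error of this prediction at the new selection. No convergence factor has to be supplied.

To see that the steps are well defined, let $\Delta_j(h)$ be the absolute determinant with rows $(1,y^i_1,\dots,y^i_j)$, $i=h-j,\dots,h$. Then $\Delta_j(0)=\Delta_0(h)=1$. If $\Delta_{j-1}(h-1)\ne0$, the function $\varphi_{hj}$ exists and is unique, and a column operation gives

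$$|\varphi_{hj}(y^h)|=\Delta_j(h)/\Delta_{j-1}(h-1).\tag{4.2}$$

With probability one, no sampled point is a zero of $\varphi_{hj}$. By induction all $\Delta_j(h)$ are nonzero. Since $M>1$, all $R_h$ are convex bodies.

## 5. Convergence theory

Fix a start with $p\ge a\Gamma$, and use the coordinates of Step 1. For $1\le h\le t$, let $g_h$ be the least $g\ge0$ such that

$$\operatorname{vol}\{y\in D\mid F(y)\le g\}\ge(a/p)\operatorname{vol}R_h.$$

The $R_h$ decrease and $\operatorname{vol}\Sigma\ge(a/p)\operatorname{vol}R_1$, so $g_0\ge g_1\ge\dots\ge g_t$. Put $g_i=g_0$ for $i<0$, and let

$$L_i=\{y\in D\mid F(y)\le g_i\}.$$

For $g>0$, the set $\{F=g\}$ lies in the boundary of the convex set $\{F<g\}$ and so has volume zero. Thus the inequality defining $g_h$ is an equality when $g_h>0$.

**Lemma 5.1.** *With probability at least $1-\eta$, either one of $y^1,\dots,y^t$ minimizes $F$, or for all $1\le h\le t$,*

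$$g_h>0,\qquad\operatorname{vol}L_h=(a/p)\operatorname{vol}R_h,\qquad y^h\in L_h\subset R_{h+1}.\tag{5.2}$$

**Proof.** Suppose that $L_{h-1}\subset R_h$, as holds for $h=1$. Then $L_h\subset R_h$. Both $L_h$ and the $\varphi_{hj}$ are determined before the $h$th sample is drawn.

The sample misses $L_h$ with probability at most $\exp(-a)=\eta/(2t)$. If it does not miss, then $y^h\in L_h$. If moreover $g_h=0$, then $y^h$ minimizes $F$.

Now let $g_h>0$. Call $y\in L_h$ *exceptional* if $M|\varphi_{hj}(y)|<\max_{L_h}|\varphi_{hj}|$ for some $j$. By Lemma 2.3, the expected number of exceptional points in the sample is at most $2d^2a/M=\eta/(2t)$. If there are none and $y^h\in L_h$, then $L_h\subset R_{h+1}$. Summing the failure probabilities over $h$ proves the lemma. ∎

Define vectors in $R^{d+1}$ by

$$w_i=(1,y^i)\quad(-d\le i\le t-1),\qquad w_{t-1+i}=(0,e_{d+1-i})\quad(1\le i\le d).$$

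For $0\le h\le t+d-1$, let $W_h=|\det(w_{h-d},\dots,w_h)|$.

**Lemma 5.3.** $\displaystyle\prod_{h=1}^t\operatorname{vol}R_h\le\Gamma\,(2M)^{dt}\prod_{h=0}^{t+d-1}W_h.$

**Proof.** The map $y\mapsto(\varphi_{h1}(y),\dots,\varphi_{hd}(y))$ is triangular with unit diagonal. By Step 4 and (4.2),

$$\operatorname{vol}R_{h+1}\le(2M)^d\prod_{j=1}^d\frac{\Delta_j(h)}{\Delta_{j-1}(h-1)}.$$

When these bounds are multiplied over $1\le h\le t-1$, the quotients telescope to

$$\prod_{h=0}^{t-1}\Delta_d(h)\ \prod_{j=0}^{d-1}\Delta_j(t-1).$$

This is the product of the $W_h$, because $W_h=\Delta_d(h)$ for $h\le t-1$ and $W_{t-1+i}=\Delta_{d-i}(t-1)$. Finally, $\operatorname{vol}R_1=\Gamma/d!\le\Gamma$. ∎

**Theorem 5.4.** *Let $\gamma=\lfloor(d+2)^2/4\rfloor$. If (5.2) holds for all $1\le h\le t$, then*

$$g_t\le(2^d\Gamma)^{4/(d+1)}\,(C/p)^{t/\gamma}\,g_0.$$

**Proof.** We compare each determinant $W_h$ with the level set at the middle of its range of indices.

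For $0\le\tau\le t$, let $B_\tau$ be the convex hull of the vectors $\pm(1,y)$, $y\in L_\tau$. A simplex with vertices in $L_\tau$ has volume at most $\operatorname{vol}L_\tau$. By multilinearity, any $d+1$ vectors of $B_\tau$ therefore have an absolute determinant of at most $d!\operatorname{vol}L_\tau$.

Let $y^*$ minimize $F$. Take $i\le\tau$ and $y\in L_i$, and put $\mu=g_i/g_\tau\ge1$. By convexity, $y'=y^*+(y-y^*)/\mu$ lies in $L_\tau$. Hence

$$(1,y)=\mu(1,y')-(\mu-1)(1,y^*)\in2(g_i/g_\tau)B_\tau.\tag{5.5}$$

Apply this identity with $i=0$ to $y=e_j$ and to $y=0$, and subtract. The term in $y^*$ cancels, leaving

$$(0,e_j)\in2(g_0/g_\tau)B_\tau.\tag{5.6}$$

Let $m=\lfloor(d+1)/2\rfloor$ and $n=d+1-m$. For $1\le\tau\le t$, the determinant $W_{\tau+n-1}$ is formed from $w_{\tau-m},\dots,w_{\tau+n-1}$. The first $m$ of these vectors are covered by (5.5). Of the other $n$, exactly $c_\tau=\max\{0,\tau+n-t\}$ are covered by (5.6). The rest lie in $B_\tau$, since $y^i\in L_i\subset L_\tau$ for $i\ge\tau$. Thus

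$$W_{\tau+n-1}\le2^{d+1}d!\,\operatorname{vol}L_\tau\,\Big(\frac{g_0}{g_\tau}\Big)^{c_\tau}\prod_{l=1}^m\frac{g_{\tau-l}}{g_\tau}.\tag{5.7}$$

This accounts for all but $d$ of the determinants in Lemma 5.3. For those we use the bound

$$W_h\le2^dd!\operatorname{vol}L_0\le2^d\Gamma,\tag{5.8}$$

which holds for every $h$ by (5.6) with $\tau=0$.

Now multiply (5.7) over $\tau$. For each $l$, the product $\prod_{\tau=1}^tg_{\tau-l}/g_\tau$ telescopes and is at most $(g_0/g_t)^l$. Also $\sum_\tau c_\tau\le n(n+1)/2$. So the total power of $g_0/g_t$ is at most

$$\tfrac12m(m+1)+\tfrac12n(n+1)=\gamma.$$

By (5.2) and Lemma 5.3,

$$\Big(\frac pa\Big)^t\prod_{\tau=1}^t\operatorname{vol}L_\tau\le(2^d\Gamma)^{d+1}\big((2M)^d\,2^{d+1}d!\big)^t\Big(\frac{g_0}{g_t}\Big)^\gamma\prod_{\tau=1}^t\operatorname{vol}L_\tau.$$

The volumes cancel, and $(g_t/g_0)^\gamma\le(2^d\Gamma)^{d+1}(C/p)^t$. The theorem follows because $\gamma\ge(d+1)^2/4$. ∎

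**Corollary 5.9.** *Let $C_*=\big(16k^3(t/\eta)\ln(2t/\eta)\big)^k$ and $p\ge C_*$. With the standard start, Steps 1–6 form a $(p,t+1)$-procedure. For every program (1.1) and every utility function, its final vector $z$ is nondominated and, with probability at least $1-\eta$,*

$$\ell(z)\le(4k)^4\,(C_*/p)^{t/\lfloor(k+1)^2/4\rfloor}.$$

**Proof.** We have $C_*\ge C\ge\max\{a\Gamma,t\}$, $g_0\le1$, $2^d\Gamma\le(4d)^d$ and $d\le k-1$. The final loss is at most $\min_{1\le h\le t}F(y^h)$. Apply Lemma 5.1 and Theorem 5.4. ∎

## 6. Convergence factors

The constant $C_*$ grows with $t$, because a single unlucky sample can cut off the optimum. To let $t\to\infty$ with $p$ fixed, we restart the procedure periodically and let the decision-maker's selections certify each new start.

**Theorem 6.1.** *For all $k,p\ge2$, we have $r_k(p)\ge p^{-1/\lfloor k^2/4\rfloor}$. For fixed $k$ and $p\to\infty$,*

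$$r_k(p)\le p^{-1/\lfloor(k+1)^2/4\rfloor+o(1)}.$$

*The upper bound is achieved by presenting only vectors $z(y)$ with $y\in D$. Both bounds remain true if we admit only programs with $\pi(N)$ closed and convex and require every presented vector to belong to $N$.*

**Proof.** The lower bound follows from Corollary 3.9. The last assertion will follow from Lemma 2.2 and the fact that $\pi(N)$ is a polytope in (3.1).

For the upper bound, fix $\eta<1/3$ and $t\ge k$. With $M$ and $C$ as in (4.1), put

$$K=(2M)^dd!,\qquad\Gamma_1=(8K)^dd!,\qquad\kappa=(2^d\Gamma_1)^{4/(d+1)}(C/p)^{t/\gamma}.$$

Take $p$ so large that $p\ge a\Gamma_1$, $\kappa<1$, and each set presented below has at most $p$ points. The size required depends only on $k$, $t$ and $\eta$.

A *cycle* begins with a start of ratio at most $\Gamma_1$ and a least preferred vertex $\bar q$ of its simplex, so that $F(\bar q)=g_0$. The first cycle uses the standard start, for which $d$ pairwise comparisons identify $\bar q$. A cycle has five parts.

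(i) Perform Steps 1–5.

(ii) Present $d+1$ further independent samples of size $p$ from $R_t$. Let $q^0,\dots,q^d$ be the selections. With probability one they span a simplex $\Sigma'$. Let $\|\cdot\|$ be the maximum norm in affine coordinates that place $q^0$ at the origin and $q^1,\dots,q^d$ at the unit vectors.

(iii) Find a least preferred vertex $q$ of $\Sigma'$ by $d$ pairwise comparisons.

(iv) Present $q$, $\bar q$, and all *grid points*. These are the $y\in D$ with $K<\|y\|\le3K$ whose new coordinates are multiples of $1/(2d)$. If $q$ is selected, adopt $\Sigma'$, $R'=\{y\in D\mid\|y\|\le4K\}$ and $q$ for the next cycle. Otherwise keep the old start.

(v) Present $y^1,\dots,y^t$, $q$ and the previous incumbent, if there is one. The selection becomes the incumbent.

A cycle takes $t+2d+3$ iterations. The final vector is obtained from the last incumbent as in Step 6. Once the incumbent minimizes $F$, nothing remains to be proved.

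*An adopted start is valid.* Suppose that $q$ is selected in (iv) and $F(q)>0$. Then $F(q)\le g_0$. Assume that some $\bar y\in D$ has $F(\bar y)<F(q)$ and $\|\bar y\|>4K$. Moving $\bar y$ toward $q^0$, we may take $\|\bar y\|=4K$ while keeping $F(\bar y)<F(q)$.

By convexity, $F<F(q)$ throughout the simplex $(\bar y+\Sigma')/2\subset D$. This simplex contains the cube $\bar y/2+[0,1/(2d)]^d$, and hence a grid point. That contradicts the selection of $q$. Thus $R'$ contains $\{F<F(q)\}$ and its closure $\{F\le F(q)\}$. The new ratio is at most $\Gamma_1$.

*A cycle is likely to succeed.* By Lemma 5.1, with probability at least $1-\eta$ part (i) either finds a minimizer or satisfies (5.2). Assume the latter, so that $g_t\le\kappa g_0$ by Theorem 5.4.

In the old coordinates, let $\psi_j$ be the function $y_j-(\text{an affine function of }y_1,\dots,y_{j-1})$ that vanishes at $q^0,\dots,q^{j-1}$. It is determined before the sample giving $q^j$ is drawn. The argument of Lemma 5.1 shows that, with probability at least $1-(d+1)\eta/t\ge1-\eta$, all $q^j$ lie in $L_t$ and $|\psi_j|\le M|\psi_j(q^j)|$ on $L_t$ for $1\le j\le d$. Then

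$$\operatorname{vol}L_t\le(2M)^d\prod_{j=1}^d|\psi_j(q^j)|=K\operatorname{vol}\Sigma'.$$

Up to sign, each new coordinate of a point of $L_t$ is the volume of a simplex contained in $L_t$, divided by $\operatorname{vol}\Sigma'$. So $\|y\|\le K$ on $L_t$, and all grid points lie outside $L_t$. So does $\bar q$, because $g_t<g_0$. Hence $q$ is selected in (iv), and $F(q)\le\kappa g_0$.

*The rate.* Until a minimizer is found, $g_0$ never increases from one cycle to the next. Whatever the past, a cycle either finds a minimizer or multiplies $g_0$ by at most $\kappa$ with probability at least $1-2\eta$. By comparison with a binomial distribution, the loss after $s$ cycles is at most $\kappa^{(1-3\eta)s}$ with probability tending to one. This holds uniformly in the program and in $U$. Since $d\le k-1$,

$$\liminf_{p\to\infty}\frac{\ln(1/r_k(p))}{\ln p}\ge\frac{(1-3\eta)\,t}{(t+2k+1)\,\lfloor(k+1)^2/4\rfloor}.$$

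Let $t\to\infty$ and $\eta\to0$. ∎

Table 1 compares (1.2) with the lower bound when $p=k$, the smallest sample size recommended in [12].

**Table 1.** Convergence factors for $p=k$

| $k$ | Smallest factor allowed by (1.2) | Lower bound on $r_k(p)$ |
|---|---|---|
| 5 | 0.725 | 0.765 |
| 7 | 0.757 | 0.850 |
| 10 | 0.794 | 0.912 |
| 20 | 0.861 | 0.970 |

The factor $p^{-1/k}$ is nearly correct for a weaker measure of progress. Define the *share* of $z$ as the fraction of the frontier that is preferred to it:

$$\sigma(z)=\operatorname{vol}\{y\in D\mid U(z(y))>U(z)\}\,/\operatorname{vol}D.$$

For this measure, concavity can be relaxed to quasiconcavity.

**Theorem 6.2.** *There are constants $c_k,c_k'>0$, depending only on $k$, with the following properties.*

(a) *Let $U$ be continuous, quasiconcave and strictly increasing on $R^k$, let $t\ge k$, and let $p\ge C_*$. With probability at least $1-\eta$, the procedure of Corollary 5.9 ends with $\sigma(z)\le c_k(C_*/p)^{t/k}$.*

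(b) *For every $(p,t)$-procedure for (3.1), there is a concave utility function for which $\sigma(z)\ge c_k'(tp+1)^{-1}p^{-t/(k-1)}$ with probability at least $3/4$.*

**Proof.** (a) Let $z^0=z(y^*)$ be an optimal criterion vector, and put $F(y)=U(z^0)-U(z(y))$. This function is continuous and has convex sublevel sets.

Suppose that $F(y)>0$, and choose $s>0$ with $U(z^0-se)>U(z(y))$. For $0<\mu<1$, the vector $z((1-\mu)y+\mu y^*)$ exceeds $(1-\mu)z(y)+\mu(z^0-se)$ in every coordinate. It is therefore strictly preferred to $z(y)$. So $\{F=g\}$ again lies in the boundary of $\{F<g\}$ for $g>0$. Lemmas 5.1 and 5.3 and the bound (5.8) thus remain valid.

If a minimizer is selected, then $\sigma(z)=0$. Otherwise assume (5.2). For $d+1\le h\le t-1$, the points $y^{h-d},\dots,y^h$ lie in $L_{h-d}$, so $W_h\le d!\operatorname{vol}L_{h-d}$. Bound the other $2d+1$ determinants by (5.8). After cancellation, (5.2) and Lemma 5.3 give

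$$(\operatorname{vol}L_t)^{d+1}\le\prod_{\tau=t-d}^t\operatorname{vol}L_\tau\le(2^d\Gamma)^{2d+2}(C/p)^t.$$

Every point preferred to the final vector lies in $L_t$. Since $\operatorname{vol}D\ge1/d!$, $\Gamma\le2^dd!$ and $d+1\le k$, part (a) follows.

(b) Apply Theorem 3.8 with $m=1$ and $n=k-1$. The vectors of $Z$ with $\|u-u^*\|_\infty\le\theta^n$ and $|v-Au|\le\theta^n\rho$ satisfy $\Psi<2\theta^n\rho$. With probability at least $3/4$, they are all preferred to the final vector. They form a fraction $\theta^{n^2}\rho$ of $Z$, and (3.2) completes the proof. ∎

## 7. Concluding remarks

For convex programs and concave utility functions, the large-sample exponent of the optimal convergence factor is now known up to a factor $1+O(1/k)$. The lower bound holds for every sample size. No rule for filtering samples or contracting weights can overcome it. For large samples, interpolating the sampling bands through the recent selections attains it to leading order in $k$.

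The results have limits. They concern the worst case, and the difficult utility function depends on the number of iterations allowed. The small constant in Corollary 3.9 makes it a statement about long runs or large samples. The upper bound assumes error-free selections and needs samples at least exponential in $k$, far more than a person could inspect.

Two questions remain open. The first is the exact large-sample exponent between $\lfloor k^2/4\rfloor$ and $\lfloor(k+1)^2/4\rfloor$. The second is whether the upper bound can be achieved by presenting only members of $N$ when $\pi(N)$ is not convex.
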